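# Estimation of splicing points from additive summaries: a minimax approach

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how accurately the splicing point of a cost distribution can be located when $n$ i.i.d. observations are reduced to a table of totals occupying $B$ bits. The diagnostic function of the shifted gamma kernel estimator is, to numerical precision, such a table. The densities considered are nonincreasing on a known interval $I_0$ and have one downward jump of size at least $d$ in it. On a neighbourhood of $I_0$ shorter than $1/a$, they are bounded by $a>d$ and are uniformly Lipschitz apart from the jump. For $(\ln n)^6\le B\le n^{1-\delta}$, the minimax mean squared error over all possibly randomised tables and all estimators is shown to be asymptotic to
$$\frac{|I_0|}{2d\ln\{a/(a-d)\}}\cdot\frac{\log_2(n/B)}{nB}.$$
It is attained by an asymptotically normal estimator built from a folded diagnostic function. In the same setting, $K\le\ln n$ adaptive passes over the sample give a minimax root mean squared error of $(nB)^{-(1-2^{-K})}+n^{-1}$, up to logarithmic factors.

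## 1. Introduction

Loss and income distributions are commonly modelled by splicing a bulk and a tail at a threshold, where the probability density function (pdf) may jump. Finding this splicing point takes a large sample, because few observations fall near it. Large samples, in turn, are often handled through totals. Insurers pool tabulated claims, agencies publish counts by bracket, and databases update running sums. Totals are convenient because the table for a pooled sample is the sum of the tables for its parts.

Funke and Hirukawa (2025) estimate the splicing point $t_0$ by maximising $|\hat J(x)|$ over an interval $I_0$, where
$$\hat J(x)=\frac1n\sum_{i=1}^n\{\mathcal K_{x-\Delta}(X_i)-\mathcal K_{x+\Delta}(X_i)\},\qquad \mathcal K_x(u)=\frac{u^{x/b}e^{-u/b}}{b^{x/b+1}\Gamma(x/b+1)}.\tag{1}$$
Their estimator is asymptotically normal, with bias $-b$ and variance of order $b^{1/2}/n$. As their Remark 3.3 points out, both improve when the smoothing parameter $b$ shrinks. A small $b$ does have a cost of another kind. The function (1) is a table of totals with roughly $b^{-1/2}$ distinct entries. The burden of computing it led those authors to use only 2,709 of their 54,769 wage records.

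This suggests the question studied here. *If only a table of totals of a given size is kept, how accurately can the splicing point be located, and which totals should be kept?* In particular, is the factor $b^{1/2}$ peculiar to the gamma kernel, or does it constrain every table of that size?

We obtain three answers for the class of densities described in the abstract.

First, for $(\ln n)^6\le B\le n^{1-\delta}$ we find the minimax mean squared error (MSE), including its constant. A budget of $B$ bits is worth $m_n=2B/\log_2(n/B)$ totals, and the best error is of order $(nm_n)^{-1/2}$. A table of polylogarithmic size therefore already permits super-consistency, that is, convergence faster than $n^{-1/2}$.

Second, when $b\asymp n^{-\beta}$ with $0<\beta<2$, the variance $b^{1/2}/n$ is within a factor $O(\sqrt{\ln n})$ of the minimax MSE for a budget that suffices to tabulate (1).

Third, returning to the data changes the rate. With $K$ passes of $B$ bits each, the exponent $1/2$ becomes $1-2^{-K}$ until the error reaches $1/n$, up to logarithmic factors.

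The first lower bound rests on a feature special to splicing. Moving the jump of a step density from one end of $I_0$ to the other multiplies the density on $I_0$ by a constant, just as enlarging the sample does. The information about $t_0$, integrated over $I_0$, is thus controlled by an increment of the entropy of the table between two sample sizes. These increments telescope, and their sum cannot exceed the size of the table.

Earlier work falls into three groups, namely, (i) jump estimation from complete data, (ii) estimation from compressed data and (iii) information inequalities for sums.

For (i), the rate $1/n$ goes back to Chernoff and Rubin (1956); see also Ibragimov and Has'minskii (1981). Chu and Cheng (1996) use differences of kernel density estimates. In regression, Gijbels et al. (1999) refine a kernel estimate locally, and Lan et al. (2009) improve rates by drawing fresh observations near a preliminary estimate. None of these restricts what is retained from the sample.

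In (ii), the closest work is compressive learning from sample averages (Gribonval et al. 2021), and especially Sheehan et al. (2021). They locate a lidar pulse from a few Fourier coefficients and evaluate the efficiency of that particular summary. Our bounds cover every choice of totals. Zhu and Lafferty (2018), Barnes et al. (2020) and Cai and Wei (2024) give minimax results under bit constraints, but allow each encoder to be an arbitrary function of its data. Such an encoder, given the whole sample, could store a rate-optimal estimate of $t_0$ in $O(\ln n)$ bits. The obstacle here is additivity, a case of mergeability in the sense of Agarwal et al. (2013). Our construction borrows shared counters and dyadic search from sketching (Cormode and Muthukrishnan 2005), and its division into localisation and refinement resembles that of Cai and Wei (2024). Doubly logarithmic numbers of passes are known for median selection in randomly ordered streams (Chakrabarti et al. 2008; Guha and McGregor 2009).

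From (iii) we adapt de Bruijn's identity and the convolution inequality of Stam (1959). Barbour et al. (2010) develop related information functionals for compound Poisson approximation. We also use the decomposition behind Mineka's (1973) coupling. Entropy increments of random walks are classical (Kaimanovich and Vershik 1983), and Braverman et al. (2020) gain a logarithm in a memory bound by adding information over scales. To our knowledge, neither the rate nor the constant for locating a jump from totals has been obtained before.

Section 2 formulates the problem and describes the estimator. Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

Throughout, $a_n\sim b_n$ means $a_n/b_n\to1$, and $a_n\asymp b_n$ means that this ratio is bounded away from zero and infinity. We write $|I|$ for the length of an interval, $x_+=\max(x,0)$, and $\mathbb Z_q$ for the integers modulo $q$.

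## 2. The problem and our proposal: an overview

### 2.1. Additive summaries

Let $I_0=[\underline t,\overline t]$ lie in the interior of a compact interval $I_1\subset(0,\infty)$. As in Funke and Hirukawa (2025), the pdf has the local form
$$f(x)=g(x)+d_0\mathbf 1\{x<t_0\},\qquad x\in I_1,\quad t_0\in I_0.\tag{2}$$

An *additive summary of $B$ bits* is a statistic
$$S_n=\sum_{i=1}^n\psi(X_i),$$
where $\psi$ is a Borel map from $\mathbb R_+$ into an abelian group $G$ with at most $2^B$ elements. For example, the counts of $m$ arbitrary sets form such a summary with $G=\mathbb Z_{n+1}^m$. So do totals of bounded functions evaluated in fixed precision. Size has to be measured in bits, because a single real total can carry an entire histogram in its digits.

The pair $(G,\psi)$ may depend on $n$, on the known constants of the model, and on a random seed independent of the data. An estimator $T$ is any function of $S_n$ and the seed.

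Let $a$ be an upper bound for $f$ on $I_1$, and let $d\in(0,a)$ be a lower bound for $d_0$. Define
$$\rho:=\frac a{a-d},\qquad V^*:=\frac{|I_0|}{d\ln\rho},\qquad m_n:=\frac{2B}{\log_2(n/B)},\qquad \sigma_n^2:=\frac{V^*}{nm_n}.\tag{3}$$

### 2.2. Proposed estimation procedure

A short table of ordinary bracket counts has wide brackets, and wide brackets produce bias. We instead take local differences of counts in very narrow cells, and *fold* them by adding every $m$th difference to the same counter. The jump survives folding, while the smooth part of $f$ nearly cancels. A small pilot table identifies which of the cells sharing a counter contains the jump.

Put
$$r:=\lceil\ln\ln n\rceil,\quad M:=\Big\lfloor\frac B{r\ln^2n}\Big\rfloor,\quad \eta:=r^2\sigma_n\ln^3n,\quad \tau(\ell):=C_*\Big(\sqrt{\frac{\ell\ln n}{nM}}+\frac{\ln n}n\Big),$$
where $C_*$ is the constant of Lemma A.4. The pilot is described for any closed interval $I\subset I_0$ of length at most $\ell$. Until Section 3.4, $I=I_0$ and $\ell=|I_0|$. The tables in Steps 1 and 2 are accumulated simultaneously.

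1. **Pilot table.** Let $\eta_s=2^s\tau(\ell)$ for $0\le s\le\bar s$, where $\bar s$ is the first $s\ge0$ with $\eta_s\ge\ell/(M-2)$. Let $N_{s,l}$ count the observations in the cell $[l\eta_s,(l+1)\eta_s)$, and let $\mathcal L_s$ index the cells meeting $I$. For each $s$ and each $j\in\mathbb Z_M$, store modulo $2n+1$
$$D_{s,j}:=\sum_{l\in\mathcal L_s,\ l\equiv j\ (\mathrm{mod}\ M)}(N_{s,l-1}-N_{s,l+1}).$$

2. **Main table.** Draw a seed $U$ uniformly from $[0,1)$. Let $\mathcal C_l=[(l+U)\eta,(l+1+U)\eta)$ have midpoint $x_l$ and count $N_l$, and let $\mathcal L$ index the cells meeting $I_0$. Put $w_l=\lceil r\rho^{(x_l-\underline t)/(2|I_0|)}\rceil$. For each $j\in\mathbb Z_m$, store modulo $q=2\lceil r^3n\eta\rceil+1$
$$Y_j:=\sum_{l\in\mathcal L,\ l\equiv j\ (\mathrm{mod}\ m)}w_l\Big(2rN_l-\sum_{1\le|i|\le r}N_{l+i}\Big).$$
Here $m$ is the largest integer for which both tables together fit into $B$ bits.

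3. **Pilot estimates.** Define the folded diagnostic $\hat J_s(l):=D_{s,\,l\bmod M}/(n\eta_s)$. Let $\hat l_{\bar s}$ maximise $\hat J_{\bar s}$ over $\mathcal L_{\bar s}$, and put $\hat d:=\max\{d,\hat J_{\bar s}(\hat l_{\bar s})\}$. Recursively, let $\hat l_{s-1}$ maximise $\hat J_{s-1}$ over $\mathcal L_{s-1}\cap[2\hat l_s-2,2\hat l_s+3]$. Let $\check t$ be the leftmost point of $I$ in the cell $\hat l_0$.

4. **Final estimate.** Find the $l$ with $\check t\in\mathcal C_l$, read the stored value of $Y_{l\bmod m}$ as an integer $Y\in(-q/2,q/2)$, and let $\hat t$ be the point of $I_1$ nearest to
$$x_l+\frac{Y}{2rw_ln\hat d}.$$

## 3. Large-sample properties of estimators based on additive summaries

### 3.1. Regularity conditions

Fix $0<d<a$ with $a|I_1|<1$, and fix $\Lambda\ge0$.

**Assumption 3.1:** $X_1,\dots,X_n$ are i.i.d. with pdf $f$ on $\mathbb R_+$.

**Assumption 3.2:** The structure (2) holds with $d_0\ge d$. On $I_1$, $f\le a$ and $g$ is Lipschitz with constant $\Lambda$.

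**Assumption 3.3:** $(\ln n)^6\le B\le n^{1-\delta}$ for some fixed $\delta>0$.

Assumption 3.1 is maintained throughout. Assumption 3.2 allows the slope of $f$ to jump at $t_0$, as it usually does when two parametric families are spliced.

Let $\mathcal F$ be the class of pdfs satisfying Assumption 3.2. Let $\mathcal F_\downarrow$ consist of its members that are nonincreasing on $I_0$, the typical shape in the upper region of a cost distribution. The minimax MSE is
$$R_n(B):=\inf\ \sup_{f\in\mathcal F_\downarrow}E(T-t_0)^2,$$
where the infimum runs over all additive summaries of $B$ bits and all estimators. Positive constants $c,C$ may depend on $I_0,I_1,a,d,\Lambda$ and on fixed exponents such as $\delta$.

### 3.2. Lower bound

The least favourable densities are steps. Fix a pdf $h$ on $\mathbb R_+$ that vanishes on $I_1$. For $\theta\in I_0$, put
$$f_\theta(x):=(a-d+d\mathbf 1\{x<\theta\})\mathbf 1\{x\in I_1\}+c_\theta h(x),$$
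where $c_\theta\ge1-a|I_1|>0$ makes the total mass one. Then $f_\theta\in\mathcal F_\downarrow$, with splicing point $\theta$.

**Theorem 3.1:** *Suppose that $B/\ln n\to\infty$ and $B/n\to0$. Let $\theta$ be uniform on $I_0$ and, given $\theta$, let the sample have pdf $f_\theta$. For any sequence of additive summaries of $B$ bits and estimators $T$, the error $Z_n:=(T-\theta)/\sigma_n$ satisfies*
$$\liminf_{n\to\infty}EZ_n^2\ge1.$$
*In particular, $R_n(B)\ge\{1+o(1)\}\sigma_n^2$. Moreover, if $EZ_n^2\to1$, then $Z_n\xrightarrow{d}N(0,1)$.*

**Remark 3.1:** No summary of $o(n)$ bits attains the complete-data MSE of order $n^{-2}$. Also, $m$ counts, with $m\to\infty$ and $m\le n^{1-\delta}$, cannot give a worst-case MSE of smaller order than $1/(nm)$, however the sets are chosen.

The next proposition places the gamma kernel diagnostic within this framework.

**Proposition 3.1:** *Let $b\asymp n^{-\beta}$ with $0<\beta<2$, let $\Delta\to0$, and fix $A>0$. For large $n$ there is an additive summary of $O\{b^{-1/2}(\ln n)^{3/2}\}$ bits that determines $\hat J$ on $I_0$, for every sample, with uniform error at most $n^{-A}$. Every estimator based on any additive summary of this size has worst-case MSE over $\mathcal F_\downarrow$ at least $cb^{1/2}/(n\sqrt{\ln n})$.*

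Thus, apart from a factor $\sqrt{\ln n}$, the order $b^{1/2}/n$ cannot be improved by changing the kernel or by reading the table more cleverly. The table has to be longer.

### 3.3. Asymptotic normality and efficiency

For $f\in\mathcal F$, define
$$V(f):=\frac1{d_0^2}\int_{I_0}\rho^{(x-t_0)/|I_0|}f(x)\,\mathrm dx .$$

**Theorem 3.2:** *Under Assumption 3.3, the estimator of Section 2.2 satisfies*
$$\sup_{f\in\mathcal F}\big|nm_nE(\hat t-t_0)^2-V(f)\big|\to0,$$
*and $\sqrt{nm_n}(\hat t-t_0)\xrightarrow{d}N(0,V(f))$ for each $f\in\mathcal F$. Furthermore, $V(f)\le V^*$ on $\mathcal F_\downarrow$. Consequently,*
$$R_n(B)\sim\frac{|I_0|}{2d\ln\{a/(a-d)\}}\cdot\frac{\log_2(n/B)}{nB}.$$

**Remark 3.2:** Two parts of the construction are responsible for the constant. Differencing centres the relevant counter, so that about $\frac12\log_2(n/B)$ bits suffice to store it. The exponential weights make $V(f_\theta)=V^*$ for every $\theta$. Without them, a jump further to the right would be harder to locate, because more observations would be folded onto it.

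### 3.4. Repeated passes

Suppose now that $K$ additive summaries of $B$ bits each are computed from the *same* sample. Each may be chosen in the light of the earlier ones, and the estimator may use all of them. Let $R_n(B,K)$ be the resulting minimax MSE over $\mathcal F_\downarrow$.

**Theorem 3.3:** *Under Assumption 3.3, for all large $n$ and all $1\le K\le\ln n$,*
$$c\Big\{\Big(\frac1{K^2nB}\Big)^{1-2^{-K}}+\frac1n\Big\}\le R_n(B,K)^{1/2}\le C\Big\{\Big(\frac{\ln^4n}{nB}\Big)^{1-2^{-K}}+\frac{\ln n}n\Big\}.$$

**Remark 3.3:** Let $(\ln n)^6\le B\le(\ln n)^A$ for a fixed $A$. Up to logarithms, successive passes give the errors $n^{-1/2},n^{-3/4},n^{-7/8},\dots$. The least number of passes that brings the root MSE down to $\ln^2n/n$ is
$$\log_2(\ln n/\ln\ln n)+O(1).$$
Indeed, the lower bound requires $2^{-K}\ln n=O(\ln\ln n)$, and the upper bound shows that $2^{-K}\ln n\le\ln\ln n$ suffices.

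## 4. Conclusion

The accuracy with which totals locate a splicing point is governed by their size in bits. Under Assumptions 3.1–3.3, and for densities nonincreasing on $I_0$, we have determined this trade-off exactly for one pass and up to logarithms for several. It accounts for the variance of the shifted gamma kernel estimator up to a factor $\sqrt{\ln n}$.

The results are asymptotic. The efficient summary uses a random offset and the constants of the class, and its tuning was chosen to simplify the proofs. We have not studied its finite-sample performance. The exact constant for two or more passes remains open.

## Appendix

### A.1 Additional notation

Given $(G,\psi)$, put $\bar G=G\times\mathbb Z_{n+1}$ and $\bar\psi(x)=(\psi(x),1)$, so that the second coordinate counts points. For $k>0$, let $P_{k,\theta}$ be the law of the total of $\bar\psi$ over a Poisson process on $I_0$ with intensity $kf_\theta$.

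The support of $P_{k,\theta}$ is the subgroup $G_0$ generated by the values that $\bar\psi$ takes on subsets of $I_0$ of positive measure. It does not depend on $(k,\theta)$, and $\bar\psi(\theta)\in G_0$ for almost every $\theta$. Define
$$\kappa_k(\theta):=\sum_{y\in G_0}P_{k,\theta}(y)\ln\frac{P_{k,\theta}(y)}{P_{k,\theta}(y+\bar\psi(\theta))}\ge0 .$$
Let $H(k)$ be the entropy of $P_{k,\overline t}$. Then $0\le H(k)\le\bar B:=B\ln2+\ln(n+1)$.

### A.2 Useful formulae

*A logarithmic inequality.* By Taylor's theorem, for $x,y>0$,
$$x\ln(x/y)-x+y\ge\frac{(x-y)^2}{2\max(x,y)}.\tag{A1}$$

*Inverse binomial moments.* If $N$ is binomial with parameters $(j,\alpha)$, shifting the summation index gives
$$E\frac1{(N+1)\cdots(N+i)}\le\frac1{(j+1)\cdots(j+i)\alpha^i}.\tag{A2}$$

*Derivative of a Poisson total.* Let $\xi$ be a Poisson process on $I_0$ with intensity $\nu+\mu\mathbf 1\{x<\theta\}$. Let $W(\xi)$ be the total over $\xi$ of a Borel map into a finite abelian group. Its law is Lipschitz in $\theta$, and for almost every $\theta$,
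$$\partial_\theta\Pr\{W(\xi)=y\}=\mu\big[\Pr\{W(\xi\cup\{\theta\})=y\}-\Pr\{W(\xi)=y\}\big].\tag{A3}$$
To see this, note that the numbers of points mapped to the different group elements are independent Poisson variables. For almost every $\theta$, the mean of the one corresponding to the image of $\theta$ has derivative $\mu$, and the other means have derivative zero.

### A.3 Proof of Theorem 3.1

Three lemmata are needed.

**Lemma A.1:** *For every $k>0$, $\ kd\int_{I_0}\kappa_k(\theta)\,\mathrm d\theta=H(k)-H(k/\rho)$.*

*Proof.* By (A3), the entropy of $P=P_{k,\theta}$ is Lipschitz in $\theta$, with derivative
$$-kd\sum_y\{P(y-\bar\psi(\theta))-P(y)\}\ln P(y)=kd\,\kappa_k(\theta)$$
almost everywhere. On $I_0$, $f_{\underline t}=a/\rho$ and $f_{\overline t}=a$ almost everywhere. Hence $P_{k,\underline t}=P_{k/\rho,\overline t}$, and integration gives the result. ∎

**Lemma A.2:** *Let $P$ be a strictly positive distribution on a finite abelian group, and let $v$ be an element with $\kappa:=\sum_yP(y)\ln\{P(y)/P(y+v)\}\le1/2$. Let $W$ be the sum of $L\ge2$ independent draws $W_i$ from $P$. If $|\Phi|\le1$, then*
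$$|E\Phi(W+v)-E\Phi(W)|\le\sqrt{\frac{2\kappa}L}\Big[\frac{\sqrt{1+12/L}}{1-\sqrt{\kappa/2}}\{E\Phi(W)^2\}^{1/2}+2^{1-L}\sqrt L\Big].$$

*Proof.* Put $F(y)=\min\{P(y),P(y+v)\}$. By Pinsker's inequality, $\alpha:=\sum_yF(y)\ge1-\sqrt{\kappa/2}\ge1/2$. Define
$$u(y):=\frac{F(y-v)-F(y)}{P(y)}=\frac{\{P(y)-P(y+v)\}_+-\{P(y)-P(y-v)\}_+}{P(y)},$$
and write $u_i=u(W_i)$. Then $Eu_1=0$, and by (A1),
$$Eu_1^2\le\sum_y\frac{\{P(y)-P(y+v)\}^2}{\max\{P(y),P(y+v)\}}\le2\kappa.$$

Attach marks $\epsilon_i\in\{0,1\}$ so that the pairs $(W_i,\epsilon_i)$ are i.i.d. and $\Pr(W_i=y,\epsilon_i=1)=F(y)$. Let $A_i=1+\sum_{j\ne i}\epsilon_j$. Then $\sum_i\epsilon_i/A_i$ equals one unless all marks vanish, in which case it is zero. Summation by parts in $W_i$, with the other pairs fixed, gives
$$E\Big[\frac{\epsilon_i}{A_i}\{\Phi(W+v)-\Phi(W)\}\Big]=E\Big[\frac{u_i}{A_i}\Phi(W)\Big].$$
With $\Xi=\sum_iu_i/A_i$, it follows that
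$$|E\Phi(W+v)-E\Phi(W)|\le\{E\Xi^2\,E\Phi(W)^2\}^{1/2}+2(1-\alpha)^L.$$
The last term is at most $2^{1-L}\sqrt{2\kappa}$.

Let $N=\sum_{j\ge3}\epsilon_j$. Conditioning on $N$ and using $Eu_1=0$ yields
$$E\Xi^2=L\,Eu_1^2\,EA_1^{-2}+L(L-1)(Eu_1\epsilon_1)^2\,E\{(N+1)(N+2)\}^{-2}.$$
For $x\ge1$,
$$\frac1{x^2}\le\frac1{x(x+1)}+\frac3{x(x+1)(x+2)},\qquad \frac1{x^2(x+1)^2}\le\frac6{x(x+1)(x+2)(x+3)}.$$
By (A2), the two inverse moments are therefore at most $(L\alpha)^{-2}+3(L\alpha)^{-3}$ and $6/\{(L-1)L^3\alpha^4\}$, respectively. Also, $(Eu_1\epsilon_1)^2\le\alpha(1-\alpha)Eu_1^2$. Hence $E\Xi^2\le2\kappa(1+12/L)/(L\alpha^2)$. ∎

**Lemma A.3:** *Let $0<k\le n-n^{2/3}$ and let $W$ have law $P_{k,\theta}$. For almost every $\theta$ and every $\phi:G\to[-1,1]$, there is $\Phi:\bar G\to[-1,1]$ such that*
$$\sum_y\phi(y)\,\partial_\theta{\Pr}_\theta(S_n=y)=nd\,E\{\Phi(W+\bar\psi(\theta))-\Phi(W)\}+O(\sqrt n)$$
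*and $E\Phi(W)^2\le E_\theta\phi(S_n)^2+o(1)$. The remainders are uniform in $G,\psi,k,\theta,\phi$.*

*Proof.* Let $X'$ have pdf $h$. Since $\partial_\theta c_\theta=-d$, differentiating the $n$-fold convolution shows that the left-hand side equals
$$nd\,\big[E_\theta\phi(S_{n-1}+\psi(\theta))-E_\theta\phi(S_{n-1}+\psi(X'))\big].$$
By exchangeability, the second expectation is $E_\theta\{\phi(S_n)N'/(nc_\theta)\}$, where $N'$ counts the observations outside $I_1$. It differs from $E_\theta\phi(S_n)$ by at most $(nc_\theta)^{-1/2}$.

Define $\Phi(y,j)$, for $0\le j\le n$, as follows. Draw a Poisson process with intensity $kf_\theta$ outside $I_0$, having $N''$ points, and then $(n-j-N'')_+$ further points from $f_\theta$. Add their $\psi$-values to $y$, apply $\phi$, and take the expectation.

The Poisson processes inside and outside $I_0$ together have fewer than $n$ points, except with probability at most $p_n=\exp(-n^{1/3}/2)$. Given their total number, the points are i.i.d. from $f_\theta$. Thus $E\Phi(W)$ and $E\Phi(W+\bar\psi(\theta))$ are within $2p_n$ of $E_\theta\phi(S_n)$ and $E_\theta\phi(S_{n-1}+\psi(\theta))$, respectively. Jensen's inequality gives $E\Phi(W)^2\le E_\theta\phi(S_n)^2+p_n$. ∎

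#### A.3.1 Proof of Theorem 3.1

We first fix the seed. All remainders are uniform over summaries and estimators.

*Step 1: a sample size at which the entropy grows slowly.* Put $\lambda=\ln(n/B)\to\infty$ and $j_n=\lfloor(\lambda-2\ln\lambda)/\ln\rho\rfloor$. The numbers $k=(n/\lambda)\rho^{-j}$, $0\le j<j_n$, lie in $[B\lambda,n/\lambda]$. The corresponding increments $H(k)-H(k/\rho)$ sum to at most $\bar B\sim B\ln2$. By Lemma A.1, one of these $k$ satisfies
$$\int_{I_0}\kappa_k\le\frac{\bar B}{j_nkd}=\{1+o(1)\}\frac{m_n\ln\rho}{2kd}=O(\lambda^{-2}).\tag{A4}$$
Fix this $k$. The set $\mathcal A=\{\theta:\kappa_k(\theta)>\lambda^{-1/2}\}$ has measure $|\mathcal A|=O(\lambda^{-3/2})$. Let $L=\lfloor(n-n^{2/3})/k\rfloor$. Then $L\to\infty$, $Lk\sim n$, and $P_{Lk,\theta}$ is the $L$-fold convolution of $P_{k,\theta}$.

*Step 2: an information inequality.* Let $\chi$ be continuously differentiable, with $|\chi|\le1$ and bounded derivative. Put
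$$\phi_\theta(y)=\chi\Big(\frac{T(y)-\theta}{\sigma_n}\Big),\qquad D(\theta)=\sum_y\phi_\theta(y)\,\partial_\theta{\Pr}_\theta(S_n=y).$$
Integrating the derivative of $\theta\mapsto E_\theta\phi_\theta(S_n)$ over $I_0$ gives
$$\frac{|I_0|}{\sigma_n}|E\chi'(Z_n)|\le2+\int_{I_0}|D|.$$
We apply Lemma A.3 with $Lk$ in place of $k$. Its remainder is $O(\sqrt n)=o(1/\sigma_n)$, because $m_n\to\infty$.

On $\mathcal A$, Pinsker's inequality gives $|D|\le nd\sqrt{2\kappa_{Lk}}+o(1/\sigma_n)$. By the Cauchy–Schwarz inequality and Lemma A.1,
$$nd\int_{\mathcal A}\sqrt{2\kappa_{Lk}}\le nd\Big(\frac{2|\mathcal A|\bar B}{Lkd}\Big)^{1/2}=O(\lambda^{-1/4}\sqrt{nm_n})=o(1/\sigma_n).$$

Off $\mathcal A$, Lemma A.2 applied on $G_0$ gives
$$|D(\theta)|\le nd\sqrt{2\kappa_k(\theta)/L}\,\big[\{E_\theta\phi_\theta(S_n)^2\}^{1/2}+o(1)\big]+o(1/\sigma_n).$$
By the Cauchy–Schwarz inequality and (A4), the integral of the right-hand side is at most
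$$\sqrt{nm_nd|I_0|\ln\rho}\,\big[\{E\chi(Z_n)^2\}^{1/2}+o(1)\big].$$
The leading factor is $|I_0|/\sigma_n$ by (3). Therefore,
$$|E\chi'(Z_n)|\le\{E\chi(Z_n)^2\}^{1/2}+o(1).\tag{A5}$$
By Jensen's inequality, (A5) survives averaging over the seed. By rescaling, it holds for any fixed bounded $\chi$ with bounded continuous derivative.

*Step 3: passage to the limit.* Suppose that $EZ_n^2\to v<\infty$ along a subsequence, and let $Z$ be a weak limit along a further subsequence. Then $EZ^2\le v$. Apply (A5) to $\chi(z)=j\arctan(z/j)+\varepsilon\chi_0(z)$, where $\chi_0$ is smooth with compact support. Letting $n$ and then $j$ tend to infinity gives
$$\{1+\varepsilon E\chi_0'(Z)\}^2\le E\{Z+\varepsilon\chi_0(Z)\}^2\qquad\text{for all }\varepsilon\in\mathbb R.$$
Taking $\varepsilon=0$ shows that $v\ge EZ^2\ge1$. If $v=1$, equality holds at $\varepsilon=0$, so the terms linear in $\varepsilon$ agree. Thus $E\chi_0'(Z)=EZ\chi_0(Z)$ for every $\chi_0$, which is Stein's characterisation of $N(0,1)$. ∎

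### A.4 Proof of Proposition 3.1

The kernel $\mathcal K_z(u)$ is analytic in $z=x+iy$ for $x>0$. Stirling's bound gives $\mathcal K_x(u)\le(2\pi bx)^{-1/2}$. By the product formula for the gamma function,
$$|\mathcal K_z(u)|=\mathcal K_x(u)\prod_{j\ge1}\Big\{1+\frac{y^2}{(x+jb)^2}\Big\}^{1/2}\le\frac{e^{y^2/(2bx)}}{\sqrt{2\pi bx}}.$$

Cover $I_0$ by $O(1/R)$ intervals of half-length $R=\sqrt{b\ln n}$, with centres $z_0\in I_0$. On $|z-z_0|\le2R$, the function $\mathcal K_{z-\Delta}(u)-\mathcal K_{z+\Delta}(u)$ is bounded by $n^C$, uniformly in $u$. Its $j$th Taylor coefficient in $(z-z_0)/R$ is therefore at most $n^C2^{-j}$ in absolute value.

Keep $O(\ln n)$ coefficients per interval and round each to a multiple of $n^{-A-1}$. The resulting error on $I_0$ is at most $n^{-A}$. The sample total of each rounded coefficient takes $O(\ln n)$ bits, so the summary has $O(R^{-1}\ln^2n)$ bits, as claimed. For this budget $m_n\asymp b^{-1/2}\sqrt{\ln n}$, and Theorem 3.1 gives the second assertion. ∎

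### A.5 Proof of Theorem 3.2

We begin with the pilot.

**Lemma A.4:** *Under Assumption 3.3, there is a constant $C_*$ for which the following holds for large $n$, uniformly in $f\in\mathcal F$ and $0<\ell\le|I_0|$. The pilot table has $o(B)$ bits. With probability at least $1-n^{-3}$, simultaneously for all closed intervals $I$ with $t_0\in I\subset I_0$ and $|I|\le\ell$,*
$$|\check t-t_0|\le2\tau(\ell),\qquad|\hat d-d_0|\le C\{1/M+M\tau(\ell)/\ell\}.$$

*Proof.* There are $O(\ln n)$ levels, so the table has $O(M\ln^2n)=o(B)$ bits. Since $M\to\infty$ and $\tau(\ell)\to0$, all cells used lie in $I_1$.

A residue class contains at most $\ell/(M\eta_s)+2$ members of $\mathcal L_s$. An observation contributes $0$ or $\pm1$ to $D_{s,j}$, and its contribution is nonzero with probability $O(\ell/M+\eta_s)$. The counters depend on $I$ only through $\mathcal L_0$, for which there are at most $n^2$ possibilities. Bernstein's inequality and a union bound show that, with probability at least $1-n^{-3}$, all counters satisfy
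$$\frac{|D_{s,j}-ED_{s,j}|}{n\eta_s}\le C\,\frac{\sqrt{n(\ell/M+\eta_s)\ln n}+\ln n}{n\eta_s}.\tag{A6}$$
Since $\eta_s\ge\tau(\ell)$, this is below $d/4$ if $C_*$ is large. At $s=\bar s$ it is $O\{M\tau(\ell)/\ell\}$.

Let $l_s$ index the cell containing $t_0$, and let $\omega_l$ be the fraction of cell $l$ to the left of $t_0$. Then
$$\frac{E(N_{s,l-1}-N_{s,l+1})}{n\eta_s}=d_0e_l+O(\eta_s),\qquad e_l:=\omega_{l-1}-\omega_{l+1}.$$
Here $0\le e_l\le1$, $e_{l_s}=1$, and $e_l=0$ for $|l-l_s|\ge2$. If $s=\bar s$, each class has at most one member. If $|l-l_s|\le5$, every other member $l'$ of the class of $l$ has $e_{l'}=0$. In both cases, for $l\in\mathcal L_s$,
$$E\hat J_s(l)=d_0e_l+O(\ell/M+\eta_s).$$

Together with (A6), this proves the bound for $\hat d$ and shows that $|\hat l_{\bar s}-l_{\bar s}|\le1$. Suppose that $|\hat l_s-l_s|\le1$. Then $l_{s-1}\in\{2l_s,2l_s+1\}$ is a candidate at the next level, and all candidates are within five of it. Hence $|\hat l_{s-1}-l_{s-1}|\le1$. At level zero this gives $|\check t-t_0|\le2\tau(\ell)$. ∎

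#### A.5.1 Proof of Theorem 3.2

All estimates below are uniform in $f\in\mathcal F$. Write $\tau=\tau(|I_0|)$.

*Step 1: orders of magnitude.* We have $\log_2q=\frac12\log_2(n/B)+O(\ln\ln n)$, and the pilot takes $o(B)$ bits. Hence $m\sim m_n$. Assumption 3.3 gives $\sigma_n^2\asymp\ln n/(nB)$ and $\tau\asymp r^{1/2}\sigma_n\ln n$. Consequently,
$$m\eta\to0,\qquad \tau=o(\eta),\qquad\frac{\tau^3}\eta=o(\sigma_n^2),\qquad\eta\Big(\frac rm+\frac1M+M\tau\Big)=o(\sigma_n).\tag{A7}$$

*Step 2: bias.* Condition on $U$, and let $t_0\in\mathcal C_{l_*}$. For $l\in\mathcal L$ with $|l-l_*|\le1$, use the unreduced integer total to write
$$x_l+\frac{Y_{l\bmod m}}{2rw_lnd_0}=t_0+\beta_l+\zeta_l,\tag{A8}$$
where $\beta_l$ is nonrandom and $E\zeta_l=0$.

The component $g$ contributes at most $n\Lambda r(r+1)\eta^2$, in absolute value, to the mean of each unweighted difference in $Y_j$. A class has $O\{1/(m\eta)\}$ members, and ratios of weights are bounded. Thus $g$ contributes $O(r\eta/m)$ to $\beta_l$.

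The step contributes only to differences centred within $r$ cells of $l_*$, and hence only to the one centred at $l$. Let $\omega$ be the fraction of $\mathcal C_{l_*}$ to the left of $t_0$. For $l=l_*-1,\,l_*,\,l_*+1$, the contribution is $n\eta d_0$ times
$$r-\omega,\qquad 2r\omega-r,\qquad 1-r-\omega,$$
respectively. Substituting into (A8) gives
$$|\beta_l|\le2\,\mathrm{dist}(t_0,\mathcal C_l)+o(\sigma_n).\tag{A9}$$

*Step 3: variance.* Since $m>2r$, the differences within a class involve disjoint sets of cells. Therefore,
$$nm\,d_0^2\operatorname{Var}(\zeta_l)=m\sum_{l'\in\mathcal L,\ l'\equiv l}\frac{w_{l'}^2}{w_l^2}\Big\{\int_{\mathcal C_{l'}}f+O(\eta/r)\Big\}+O(m\eta^2).$$
Here $w_{l'}^2/w_l^2=\{1+o(1)\}\rho^{(x_{l'}-t_0)/|I_0|}$. The right-hand side is, up to $o(1)$, a Riemann sum of mesh $m\eta\to0$ for a bounded function that is Lipschitz apart from one jump. Hence, uniformly in $U$,
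$$nm\operatorname{Var}(\zeta_l)=V(f)+o(1).\tag{A10}$$

The variable $\sqrt{nm}\,\zeta_l$ is a sum of $n$ i.i.d. centred terms of size $O(\sqrt{m/n})=o(1)$. Lindeberg's theorem gives $\sqrt{nm}\,\zeta_{l_*}\xrightarrow{d}N(0,V(f))$. Bernstein's inequality gives $|\zeta_l|\le C\sigma_n\sqrt{\ln n}\le\tau$ for all $l$ in (A8), except with probability $O(n^{-3})$.

*Step 4: combining the tables.* Work on the intersection of this event with that of Lemma A.4. The cell $l$ containing $\check t$ has $|l-l_*|\le1$ and $\mathrm{dist}(t_0,\mathcal C_l)\le2\tau$. By (A8) and (A9), $|Y_{l\bmod m}|=O(r^2n\eta)<q/2$, so the counter is read correctly. Replacing $d_0$ by $\hat d$ in (A8) causes an error $O(\eta|\hat d-d_0|)=o(\sigma_n)$, by (A7). The projection onto $I_1$ has no effect.

It follows that $\hat t-t_0-\zeta_{l_*}$ is $o(\sigma_n)$ if $l=l_*$, and is $O(\tau)$ otherwise. The pilot does not depend on $U$. Thus the probability that $|\check t-t_0|\le2\tau$ and a cell boundary separates the two points is at most $2\tau/\eta$. On the exceptional event, $\hat t-t_0-\zeta_{l_*}$ is bounded. Altogether,
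$$E(\hat t-t_0-\zeta_{l_*})^2=o(\sigma_n^2)+O(\tau^3/\eta)+O(n^{-3})=o(\sigma_n^2).$$
With Step 3, this proves the first two assertions.

*Step 5: the worst case.* If $f\in\mathcal F_\downarrow$, then $f\le a-d$ on $[t_0,\overline t]$. Put $v=(t_0-\underline t)/|I_0|$. Since $(a-d)\rho=a$,
$$V(f)\le\frac{|I_0|}{d^2\ln\rho}\big\{a(1-\rho^{-v})+(a-d)(\rho^{1-v}-1)\big\}=V^*.$$
Theorem 3.1 now gives $R_n(B)\sim\sigma_n^2$. ∎

### A.6 Proof of Theorem 3.3

The following lemma is a Poisson form of Chang's inequality; compare Impagliazzo et al. (2014).

**Lemma A.5:** *Let $\xi$ be a Poisson process on $I_0$ with constant intensity $\nu>0$, and let $p=\Pr(\xi\in\mathcal E)>0$. Put $\gamma(x)=\{1-\Pr(\xi\cup\{x\}\in\mathcal E)/p\}_+$. Then $\int_{I_0}\gamma^2\le(2/\nu)\ln(1/p)$.*

*Proof.* Mecke's formula gives $E\{\sum_{x\in\xi}\gamma(x)\mid\xi\in\mathcal E\}=\nu\int\gamma(1-\gamma)$. By Jensen's inequality and the Laplace functional of $\xi$,
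$$p\exp\Big\{-\nu\int\gamma(1-\gamma)\Big\}\le E\exp\Big\{-\sum_{x\in\xi}\gamma(x)\Big\}\le\exp\Big\{\nu\int(-\gamma+\gamma^2/2)\Big\}.$$
Taking logarithms proves the claim. ∎

#### A.6.1 Proof of the lower bound

The laws of the whole sample under $f_\theta$ and $f_{\theta'}$ are within $nd|\theta-\theta'|$ in total variation. A two-point comparison therefore gives the term $c/n$. We turn to the other term.

*Step 1: reduction to a Poisson process.* Generate the sample by drawing a binomial number $N$ of points in $I_1$ and appending the first $n-N$ terms of an i.i.d. sequence from $h$. Now replace $N$ by a Poisson variable of the same mean. The ratio of the binomial to the Poisson probability at $j$ is
$$\frac{\Pr\{\mathrm{Poisson}(nc_\theta)=n-j\}}{\Pr\{\mathrm{Poisson}(n)=n\}}\le C,$$
by Stirling's formula. The probability of $|T-\theta|\le\varepsilon$ in the original model is thus at most $C$ times that in the new one, however the procedure is defined when $N>n$.

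In the new model, the points in $I_1\setminus I_0$ and the sequence from $h$ are independent of the points in $I_0$, and their law is free of $\theta$. Include them in the seed. When $N\le n$, each original total can be recovered from the seed and the total of $\bar\psi$ over $I_0$. After conditioning on the seed, it suffices to study deterministic procedures with $2B$ bits per pass, applied to a Poisson process on $I_0$ with intensity
$$K\nu+nd\mathbf 1\{x<\theta\},\qquad\nu:=n(a-d)/K.$$

*Step 2: removing one pass.* Call the list of totals a *transcript*. Let $\Sigma_j$ be the supremum, over such procedures with $j$ passes, of the Shtarkov (1987) sum
$$\sum_{\text{transcripts}}\ \sup_{\theta\in I_0}{\Pr}_\theta(\text{transcript}),$$
computed under the intensity $j\nu+nd\mathbf 1\{x<\theta\}$. Thus $\Sigma_0=1$. We claim that
$$\Sigma_j\le(CK^2nB\,\Sigma_{j-1})^{1/2},\qquad1\le j\le K.\tag{A11}$$

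Write the process as the union $\xi=\xi'\cup\xi''$ of independent Poisson processes, where $\xi'$ has constant intensity $\nu$. A transcript $\pi$ of the first $j-1$ passes determines the maps used in all $j$ passes. Let $W^\pi$ be the vector of their totals. It is additive, and the full transcript equals $(\pi,s)$ exactly when $W^\pi(\xi)=(\pi,s)$.

Let $P^\pi$ and $Q^\pi_x$ be the laws of $W^\pi(\xi')$ and $W^\pi(\xi'\cup\{x\})$. By (A3),
$$-\partial_\theta{\Pr}_\theta(\pi,s)=nd\sum_y\{P^\pi(y)-Q_\theta^\pi(y)\}\,{\Pr}_\theta\{y+W^\pi(\xi'')=(\pi,s)\}.$$
Let $\gamma^\pi(x)$ be the value of $\{1-Q^\pi_x(y)/P^\pi(y)\}_+$ at $y=W^\pi(\xi')$, and put $p^\pi(\theta)={\Pr}_\theta(\pi\mid\xi')$. Then
$$\sum_s\{-\partial_\theta{\Pr}_\theta(\pi,s)\}_+\le nd\,E\{\gamma^\pi(\theta)p^\pi(\theta)\}.$$
The supremum of a Lipschitz function on $I_0$ is at most its value at $\overline t$ plus its total decrease. The Shtarkov sum of the procedure is therefore at most
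$$1+nd\,E\sum_\pi\int_{I_0}\gamma^\pi p^\pi.\tag{A12}$$

Put $\Upsilon=\max_\pi\ln\{1/P^\pi(W^\pi(\xi'))\}$. There are at most $2^{2KB}$ choices of $\pi$, and each $W^\pi$ takes at most $2^{2KB}$ values. Hence $Ee^\Upsilon\le2^{4KB}$, and $E\Upsilon\le4KB\ln2$. Lemma A.5 gives $\int(\gamma^\pi)^2\le2\Upsilon/\nu$ for every $\pi$.

Given $\xi'$, the first $j-1$ passes amount to a procedure with $j-1$ passes applied to $\xi''$, because the contribution of $\xi'$ to each total is known. Hence $\sum_\pi\sup_\theta p^\pi\le\Sigma_{j-1}$. Also, $\sum_\pi\int p^\pi=|I_0|$. Two applications of the Cauchy–Schwarz inequality give
$$\sum_\pi\int\gamma^\pi p^\pi\le\sqrt{\frac{2\Upsilon}\nu}\sum_\pi\Big(\sup_\theta p^\pi\int p^\pi\Big)^{1/2}\le\Big(\frac{2\Upsilon|I_0|\Sigma_{j-1}}\nu\Big)^{1/2}.$$
Substituting into (A12) and using $\Sigma_{j-1}\ge1$ proves (A11).

*Step 3: conclusion.* Iteration gives $\Sigma_K\le(CK^2nB)^{1-2^{-K}}$. For each transcript, the set of $\theta$ with $|T-\theta|\le\varepsilon$ has length at most $2\varepsilon$. In the original model, therefore,
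$$\frac1{|I_0|}\int_{I_0}{\Pr}_\theta(|T-\theta|\le\varepsilon)\,\mathrm d\theta\le C\varepsilon\Sigma_K.$$
For $\varepsilon=c(K^2nB)^{-(1-2^{-K})}$ with $c$ small, this is at most $1/2$. Hence $R_n(B,K)\ge\varepsilon^2/2$. ∎

#### A.6.2 Proof of the upper bound

Put $\ell_0=|I_0|$ and $\ell_j=4\tau(\ell_{j-1})$. Start with $I=I_0$. In pass $j$, run the pilot on $I$ with $\ell=\ell_{j-1}$, and then replace $I$ by $I_0\cap[\check t-\ell_j/2,\check t+\ell_j/2]$.

Let $\varepsilon_1=64C_*^2\ln n/(nM)$ and $\varepsilon_2=8C_*\ln n/n$. Then $\ell_j\le\max\{\sqrt{\varepsilon_1\ell_{j-1}},\varepsilon_2\}$, and $\varepsilon_1\le\varepsilon_2\le|I_0|$ for large $n$. By induction,
$$\ell_j\le\max\big\{\varepsilon_1^{1-2^{-j}}|I_0|^{2^{-j}},\ \varepsilon_2\big\}\le|I_0|.$$
Lemma A.4 holds simultaneously over intervals, so it applies although $I$ depends on the data. The last pilot estimate is thus within $\ell_K$ of $t_0$, except with probability $Kn^{-3}$, and it always lies in $I_0$. Since $\varepsilon_1=O\{\ln^4n/(nB)\}$, the upper bound follows. ∎

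## References

Agarwal, P.K., Cormode, G., Huang, Z., Phillips, J.M., Wei, Z., and Yi, K. (2013), 'Mergeable Summaries', *ACM Transactions on Database Systems*, 38.

Barbour, A.D., Johnson, O., Kontoyiannis, I., and Madiman, M. (2010), 'Compound Poisson Approximation via Information Functionals', *Electronic Journal of Probability*, 15.

Barnes, L.P., Han, Y., and Özgür, A. (2020), 'Lower Bounds for Learning Distributions under Communication Constraints via Fisher Information', *Journal of Machine Learning Research*, 21.

Braverman, M., Garg, S., and Woodruff, D.P. (2020), 'The Coin Problem with Applications to Data Streams', in *Proceedings of FOCS 2020*.

Cai, T.T., and Wei, H. (2024), 'Distributed Gaussian Mean Estimation under Communication Constraints: Optimal Rates and Communication-Efficient Algorithms', *Journal of Machine Learning Research*, 25.

Chakrabarti, A., Jayram, T.S., and Pătraşcu, M. (2008), 'Tight Lower Bounds for Selection in Randomly Ordered Streams', in *Proceedings of SODA 2008*.

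Chernoff, H., and Rubin, H. (1956), 'The Estimation of the Location of a Discontinuity in Density', in *Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability*, Vol. 1.

Chu, C.K., and Cheng, P.E. (1996), 'Estimation of Jump Points and Jump Values of a Density Function', *Statistica Sinica*, 6.

Cormode, G., and Muthukrishnan, S. (2005), 'An Improved Data Stream Summary: The Count-Min Sketch and Its Applications', *Journal of Algorithms*, 55.

Funke, B., and Hirukawa, M. (2025), 'Nonparametric Estimation of Splicing Points in Skewed Cost Distributions: A Kernel-Based Approach', *Journal of Nonparametric Statistics*.

Gijbels, I., Hall, P., and Kneip, A. (1999), 'On the Estimation of Jump Points in Smooth Curves', *Annals of the Institute of Statistical Mathematics*, 51.

Gribonval, R., Blanchard, G., Keriven, N., and Traonmilin, Y. (2021), 'Compressive Statistical Learning with Random Feature Moments', *Mathematical Statistics and Learning*, 3.

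Guha, S., and McGregor, A. (2009), 'Stream Order and Order Statistics: Quantile Estimation in Random-Order Streams', *SIAM Journal on Computing*, 38.

Ibragimov, I.A., and Has'minskii, R.Z. (1981), *Statistical Estimation: Asymptotic Theory*, New York: Springer.

Impagliazzo, R., Moore, C., and Russell, A. (2014), 'An Entropic Proof of Chang's Inequality', *SIAM Journal on Discrete Mathematics*, 28.

Kaimanovich, V.A., and Vershik, A.M. (1983), 'Random Walks on Discrete Groups: Boundary and Entropy', *Annals of Probability*, 11.

Lan, Y., Banerjee, M., and Michailidis, G. (2009), 'Change-Point Estimation under Adaptive Sampling', *Annals of Statistics*, 37.

Mineka, J. (1973), 'A Criterion for Tail Events for Sums of Independent Random Variables', *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 25.

Sheehan, M.P., Tachella, J., and Davies, M.E. (2021), 'A Sketching Framework for Reduced Data Transfer in Photon Counting Lidar', arXiv:2102.08732.

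Shtarkov, Y.M. (1987), 'Universal Sequential Coding of Single Messages', *Problems of Information Transmission*, 23.

Stam, A.J. (1959), 'Some Inequalities Satisfied by the Quantities of Information of Fisher and Shannon', *Information and Control*, 2.

Zhu, Y., and Lafferty, J. (2018), 'Quantized Minimax Estimation over Sobolev Ellipsoids', *Information and Inference*, 7.
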